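# Infinite Previsions and an Expectation for Every Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show, using the axiom of choice, that every probability distribution on the real line can be given a possibly infinite expectation that extends the usual one, respects stochastic dominance, and is linear on independent random variables whenever $\infty-\infty$ does not arise. We then find how much more linearity is possible. On the distributions with a finite moment of order $p$, independence can be weakened to $k$-wise independence if and only if $p\ge1/k$. Linearity under finite mixtures can be added to linearity on independent variables if and only if $p\ge1/2$. One assignment attains all of these bounds at once. We also characterize the partial assignments that extend to all distributions.

## 1. Introduction

In de Finetti's (1974) theory, the expectation of a random variable is a price, called its *prevision*. Schervish, Seidenfeld, and Kadane (2013) gave infinite previsions a meaning in terms of gambling and showed that all random variables can be priced coherently. The resulting finitely additive expectations give up one feature of the usual expectation: they need not be functions of the distribution.

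Several results suggest that this feature cannot be recovered. Seidenfeld, Schervish, and Kadane (2009) showed that coherent preferences over rich sets of unbounded variables must distinguish some variables with the same distribution. Ruzsa and Székely (1988) asked only for additivity over independent sums. They extended the mean to a real-valued additive function of all distributions, but proved that no such extension is nonnegative on nonnegative variables. Fritz, Mu, and Tamuz (2026) proved that no nonzero real-valued function is monotone and additive on the distributions with a finite moment of order $p<1$. They also discuss two monotone additive extensions of the mean, each defined on a special class of distributions.

This paper shows that infinite previsions remove the obstruction for independent variables, with no restriction on the distributions. It is easy to price a nonnegative variable with infinite mean. The difficulty is to price, consistently, all of the variables whose positive and negative parts both have infinite mean. We also find a sharp exchange rate between independence and integrability: $k$-wise independence corresponds to a moment of order $1/k$.

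Section 2 defines coherence for prices that depend only on distributions. Section 3 relates stochastic dominance to the behavior of characteristic functions near 0. Section 4 constructs a price for every distribution. Section 5 shows that the bound $1/k$ is sharp, and Section 6 does the same for the bound $1/2$ for mixtures. Section 7 gives a version of the Fundamental Theorem of Prevision and shows that the price of the Pasadena game is forced.

## 2. Coherence of Prices That Depend Only on Distributions

A *distribution* is a countably additive Borel probability on $\mathbb R$. We write $\Pr$ and $\mathrm E$ for ordinary probability and expectation, and $P$ for prevision. We write $X\le_{\rm st}Y$ if $\Pr(X>x)\le\Pr(Y>x)$ for all $x$. A variable $S$ is *symmetric* if $S$ and $-S$ have the same distribution. A sum of extended reals is *well defined* unless it contains both $\infty$ and $-\infty$, and $0\times\pm\infty=0$.

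The following definition is that of Schervish et al. (2013), who show that it is equivalent to one of Crisma, Gigante, and Millossovich (1997).

**Definition 1.** For real $\alpha$ and $c$, the gamble $\alpha(Z-c)$ is *acceptable* if $c=P(Z)$, or if $P(Z)=\infty$ and $\alpha\ge0$, or if $P(Z)=-\infty$ and $\alpha\le0$. Previsions for $Z_1,\dots,Z_m$ are *coherent* if no sum $\sum_j\alpha_j(Z_j-c_j)$ of acceptable gambles has a negative supremum.

Let $\mathcal P$ be the set of all distributions. For $p>0$, let $\mathcal L^p$ be the set of those with $\mathrm E|X|^p<\infty$. For each positive integer $k$, define two more sets by the behavior of the tails as $x\to\infty$:

$$\mathcal T_k:\ \Pr(|X|>x)=o(x^{-1/k}),\qquad\qquad \mathcal T_k^*:\ \Pr(|X|>x)=O(x^{-1/k}).$$

Each of these sets is closed under linear combinations of variables, however dependent, and under finite mixtures. Also,

$$\mathcal L^p\subseteq\mathcal T_k\ \text{ if }p\ge1/k,\qquad\qquad\mathcal T_k^*\subseteq\mathcal L^p\ \text{ if }p<1/k.\tag{1}$$

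Let $\mathcal D$ stand for any of these sets. We write $X\in\mathcal D$ when the distribution of $X$ is in $\mathcal D$. Variables are *$k$-wise independent* if every subfamily of at most $k$ of them is independent. Thus $k=1$ imposes nothing, and $k=\infty$ is independence.

**Definition 2.** A *price list* on $\mathcal D$ is a function $P:\mathcal D\to[-\infty,\infty]$. Its value at the distribution of $X$ is written $P(X)$. It is *$k$-coherent* if $P(X_1),\dots,P(X_n),P(Y)$ are coherent whenever $X_1,\dots,X_n,Y\in\mathcal D$ are defined on one probability space and $X_1,\dots,X_n$ are $k$-wise independent.

The variable $Y$ may depend on the others in any way. For example, it may be a portfolio formed from them.

**Lemma 1.** *A price list on $\mathcal D$ is $k$-coherent if and only if the following hold for variables in $\mathcal D$.*

1. *$P(c)=c$ for every constant $c$.*
2. *$X\le_{\rm st}Y$ implies $P(X)\le P(Y)$.*
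3. *$P(\sum_j\alpha_jX_j)=\sum_j\alpha_jP(X_j)$ whenever $X_1,\dots,X_n$ are $k$-wise independent, the $\alpha_j$ are real, and the right side is well defined.*

*Proof.* For the "only if" direction, part 1 is immediate. For part 2, use quantile functions to realize $X\le Y$ everywhere. If $P(X)>P(Y)$, there are $c>c'$ for which $X-c$ and $-(Y-c')$ are acceptable. Their sum is at most $c'-c<0$.

For part 3, let $Y=\sum_j\alpha_jX_j$, and suppose that $\sum_j\alpha_jP(X_j)>P(Y)$. No term on the left is $-\infty$, and $P(Y)<\infty$. So we can choose acceptable gambles $\alpha_j(X_j-c_j)$ and $-(Y-c)$ with $\sum_j\alpha_jc_j>c$. Their sum is a negative constant. Reversing signs rules out the opposite inequality.

For the "if" direction, let $Z$ be a sum of acceptable gambles on the $X_j$, and let $Z'$ be an acceptable gamble on $Y$. Parts 1 and 3 give $P(Z)\ge0$ and $P(Z')\ge0$. If $Z+Z'\le-\epsilon<0$, then $\epsilon\le P(Z+\epsilon)\le P(-Z')\le0$, a contradiction. ∎

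By Lemma 1, a symmetric $S$ has $P(S)=-P(S)$, so $P(S)=0$. A variable symmetric about $c$ therefore has price $c$.

**Example 1.** A 1-coherent price list is a finitely additive expectation, in the sense of Schervish et al. (2013), that depends only on distributions. There is none on $\mathcal P$. Three standard Cauchy variables, each of price 0, can add up to a nonzero constant (Puccetti, Rigo, Wang, and Wang, 2019).

## 3. Characteristic Functions Near the Origin

Write $\hat\rho(t)=\int e^{itx}d\rho(x)$, and let $\varphi_X$ be the characteristic function of $X$. Let $\mathcal S$ be the set of characteristic functions of symmetric distributions. It is closed under products and mixtures. It contains each $\operatorname{Re}\varphi_X$ and $|\varphi_X|^2$. It also contains the Fejér functions $(1-|t|/\tau)_+$ for $\tau>0$, whose distributions are in $\mathcal T_1^*$.

Let $\mathcal V$ be the linear space of real functions defined for small $t>0$, where we identify two functions that agree on some interval $(0,\tau)$. Real numbers are regarded as constant elements of $\mathcal V$. Limits of elements of $\mathcal V$ are taken as $t\downarrow0$. Using the principal argument, define

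$$\theta_X(t)=\frac{\arg\varphi_X(t)}t,\qquad\beta_X(t)=\frac{\operatorname{Im}\varphi_X(t)}t,\qquad(D_a\theta)(t)=a\,\theta(at)\quad(a>0).$$

For independent $X$ and $Y$,

$$\theta_{X+Y}=\theta_X+\theta_Y,\qquad\theta_{-X}=-\theta_X,\qquad\theta_{aX}=D_a\theta_X,\qquad\theta_c=c.\tag{2}$$

Our price for $X$ will be a generalized limit of $\theta_X$. Linearity will come from (2). Stochastic dominance, however, is visible in $\beta_X$ rather than in $\theta_X$, and the next lemma connects the two. Its proof combines the local Wiener–Lévy argument with a geometric series device of Ruzsa and Székely (1988), which Pomatto, Strack, and Tamuz (2020) applied to stochastic dominance.

**Lemma 2.** *Let $\rho_1,\rho_2$ be symmetric finite signed measures of total mass 0. Let $F(x,y)$ be a real power series that converges near the origin and has $F(0,0)=1$. Then there are $s_1,s_2\in\mathcal S$ such that $s_1F(\hat\rho_1,\hat\rho_2)=s_2$ near 0.*

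*Proof.* Choose a real, even, integrable $\kappa$ with $\hat\kappa=1$ on $[-1,1]$. Let $\kappa_T(x)=\kappa(x/T)/T$ and $\eta_j=\rho_j*\kappa_T$. Since $\rho_j$ has mass 0,

$$\|\eta_j\|_1\le\int\|\kappa(\cdot-y/T)-\kappa\|_1\,d|\rho_j|(y)\to0\quad\text{as }T\to\infty.$$

Substitute $\eta_1,\eta_2$ into the series for $F-1$, with convolution as the product. For large $T$, the result is a real even function $\zeta$ with $\|\zeta\|_1<1$ and $\int\zeta=0$. For $|t|\le1/T$, we have $1+\hat\zeta=F(\hat\rho_1,\hat\rho_2)$.

Let $\nu=(1-\|\zeta\|_1)\sum_{j\ge0}|\zeta|^{*j}$, where the zeroth power is the point mass $\delta_0$. This is a symmetric distribution. So is $(\delta_0+\zeta)*\nu$, because it has mass 1 and

$$(\delta_0+\zeta)*\nu\ge(\delta_0-|\zeta|)*\nu=(1-\|\zeta\|_1)\delta_0\ge0.$$

Take $s_1=\hat\nu$ and $s_2=(1+\hat\zeta)\hat\nu$. ∎

For a variable $W$, apply Lemma 2 with

$$\hat\rho_1=\operatorname{Re}\varphi_W-1,\qquad\hat\rho_2=|\varphi_W|^2-(\operatorname{Re}\varphi_W)^2,\qquad F(x,y)=\sum_{j\ge0}\frac{(-y)^j}{(2j+1)(1+x)^{2j+1}}.$$

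The arctangent series gives $\theta_W=F(\hat\rho_1,\hat\rho_2)\beta_W$. Hence there are $s_1,s_2\in\mathcal S$, depending on $W$, such that

$$s_1\theta_W=s_2\beta_W\quad\text{in }\mathcal V.\tag{3}$$

**Definition 3.** For $x\ge0$, let $f_W(x)=\Pr(W>x)-\Pr(W<-x)$. Call $W$ *favorable* if $f_W\ge0$, or equivalently $-W\le_{\rm st}W$. Let $\mathcal C$ be the set of $\theta\in\mathcal V$ such that $s\theta=\lambda\beta_W$ for some $s\in\mathcal S$, some $\lambda\ge0$, and some favorable $W$.

Favorability is preserved by mixtures, by positive multiples, and by adding an independent symmetric variable. By Lemma 1, a $k$-coherent price list gives every favorable variable in its domain a nonnegative price.

**Lemma 3.**

1. *$\mathcal C$ is a convex cone that contains the nonnegative constants. It is closed under each $D_a$ and under multiplication and division by members of $\mathcal S$.*
2. *If $\theta\in\mathcal C$, then $\limsup\theta\ge0$.*
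3. *$\theta_W\in\mathcal C$ if and only if $W+S$ is favorable for some symmetric $S$ independent of $W$.*

*Proof.* We repeatedly use the identity $\varphi_S\beta_W=\beta_{W+S}$ for an independent symmetric $S$.

For part 1, suppose that $\varphi_S\theta=\lambda\beta_W$ and $\varphi_{S'}\theta'=\lambda'\beta_{W'}$, as in Definition 3. Then

$$\varphi_S\varphi_{S'}(\theta+\theta')=\lambda\beta_{W+S'}+\lambda'\beta_{W'+S}=(\lambda+\lambda')\beta_V,$$

where $V$ is a mixture of two favorable variables. Next, $1\in\mathcal C$, because $(\sin t)/t$ is in $\mathcal S$ and equals $\beta_W$ for $W\equiv1$. The remaining claims follow from the definition and $D_a\beta_W=\beta_{aW}$.

For part 2, it suffices to prove that $\limsup\beta_W\ge0$ when $W$ is favorable. Let

$$\psi(x)=\int_0^1(1-v)\frac{\sin vx}{v}\,dv.$$

This function is odd and bounded, and $\psi'(x)=(1-\cos x)/x^2\ge0$. Hence $\mathrm E\psi(\tau W)\ge0$ for all $\tau>0$. The corresponding integrals over $[\delta,1]$ are bounded uniformly in $\delta$ and $x$, because the sine integral is bounded. Fubini's theorem and bounded convergence give

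$$\mathrm E\psi(\tau W)=\tau\lim_{\delta\downarrow0}\int_\delta^1(1-v)\beta_W(\tau v)\,dv.$$

So $\beta_W$ cannot be bounded above by a negative number on $(0,\tau)$.

For part 3, the "if" direction follows from (3) and part 1. Conversely, let $s\theta_W=\lambda\beta_V$ with $V$ favorable. By (3), $ss_2\beta_W=\lambda s_1\beta_V$ on some interval $(0,\tau)$. Multiply by $(1-|t|/\tau)_+$ to obtain $\beta_{W+S}=\lambda\beta_{V+S'}$ for *all* $t>0$, with $S$ and $S'$ symmetric and independent of $W$ and $V$. The imaginary part of a characteristic function determines the odd part of the distribution. Therefore $f_{W+S}=\lambda f_{V+S'}\ge0$. ∎

## 4. A Prevision for Every Distribution

We need a generalized limit that is invariant under a family of operators and may be infinite. The next lemma is a maximal cone argument, related to the invariant extension theorem of Agnew and Morse (1938).

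**Lemma 4.** *Let $\mathcal W$ be a real linear space that contains $\mathbb R$ as a subspace of constants. Let $\mathcal A$ be a commuting set of linear operators on $\mathcal W$ that contains the identity and is closed under sums and composition. Assume that $A1$ is a positive constant for each $A\in\mathcal A$. Let $\mathcal K_0\subseteq\mathcal W$ be closed under addition and under $\mathcal A$, and let it contain all nonnegative constants and no negative constant.*

*Then there is $\Lambda:\mathcal W\to[-\infty,\infty]$, nonnegative on $\mathcal K_0$, such that*

$$\Lambda(c)=c,\qquad\Lambda(-\theta)=-\Lambda(\theta),\qquad\Lambda(A\theta)=(A1)\Lambda(\theta),$$

*and $\Lambda(\theta+\theta')=\Lambda(\theta)+\Lambda(\theta')$ whenever the right side is well defined.*

*Proof.* By Zorn's lemma, there is a maximal $\mathcal K\supseteq\mathcal K_0$ with the properties assumed of $\mathcal K_0$. We claim that $\mathcal K$ contains $\theta$ or $-\theta$ for every $\theta$. Suppose that it contains neither. The set $\mathcal K\cup(\mathcal K+\mathcal A\theta)$ is closed under addition and under $\mathcal A$, and it is larger than $\mathcal K$. So it contains a negative constant. The same holds for $-\theta$. Thus

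$$\kappa+A\theta=-\epsilon,\qquad\kappa'-B\theta=-\epsilon'$$

for some $\kappa,\kappa'\in\mathcal K$, $A,B\in\mathcal A$, and $\epsilon,\epsilon'>0$. Since $AB=BA$, the element $B\kappa+A\kappa'$ of $\mathcal K$ equals the negative constant $-\epsilon B1-\epsilon'A1$. This contradiction proves the claim.

Define $\Lambda(\theta)=\sup\{c:\theta-c\in\mathcal K\}$, with $\sup\emptyset=-\infty$. Then $\Lambda(c)=c$ and $\Lambda\ge0$ on $\mathcal K_0$. If $c>\Lambda(\theta)$, the claim gives $c-\theta\in\mathcal K$. Hence $\Lambda(-\theta)\ge-\Lambda(\theta)$. If $\theta-c$ and $-\theta-c'$ are both in $\mathcal K$, then $c+c'\le0$. This gives the reverse inequality, so $\Lambda$ is odd.

The closure properties of $\mathcal K$ give $\Lambda(A\theta)\ge(A1)\Lambda(\theta)$, and $\Lambda(\theta+\theta')\ge\Lambda(\theta)+\Lambda(\theta')$ when that sum is well defined. Applying these inequalities to $-\theta$ and $-\theta'$ turns them into equalities. ∎

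**Lemma 5.** *Let $\Lambda$ come from Lemma 4 with $\mathcal W=\mathcal V$, $\mathcal K_0\supseteq\mathcal C$, and every $D_a$ in $\mathcal A$. Then $P(X)=\Lambda(\theta_X)$ is an $\infty$-coherent price list on $\mathcal P$.*

*Proof.* Parts 1 and 3 of Lemma 1 follow from (2). For part 2, let $X\le_{\rm st}Y$, and take $X$, $Y$, and a copy $X'$ of $X$ to be independent. Then $Y-X$ stochastically dominates the symmetric variable $X'-X$, so it is favorable. By Lemma 3, $\Lambda(\theta_Y-\theta_X)\ge0$. If $P(X)>P(Y)$, then $P(Y)-P(X)$ would be well defined, negative, and equal to $\Lambda(\theta_Y-\theta_X)$. ∎

Say that a price list is *linear under mixtures* on $\mathcal D$ if

$$P(\lambda\mu+(1-\lambda)\nu)=\lambda P(\mu)+(1-\lambda)P(\nu)\tag{4}$$

for all $\mu,\nu\in\mathcal D$ and $0<\lambda<1$ for which the right side is well defined. This is the law of total prevision for finite partitions, when each conditional prevision is the price of the conditional distribution.

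We can now prove the main result.

**Theorem 1.** *There is an $\infty$-coherent price list $P$ on the set $\mathcal P$ of all distributions that has all of the following properties.*

1. *$P(X)=\mathrm EX$ whenever $\mathrm EX$ is defined, finite or not. Also, $P(X)=\lim\beta_X$ whenever this limit exists in $[-\infty,\infty]$.*
2. *$P(X+Y)=P(X)+\mathrm EY$ for every $X$ and every integrable $Y$, however dependent.*
3. *For every positive integer $k$, the restriction of $P$ to $\mathcal T_k$ is $k$-coherent.*
4. *$P$ is linear under mixtures on $\mathcal T_2$.*

*Proof.* Let $\mathcal A$ consist of the nonempty finite sums of operators $\lambda D_a$ with $\lambda,a>0$. Let

$$\mathcal K_0=\mathcal C+\{r\in\mathcal V:\liminf r\ge0\}.\tag{5}$$

By parts 1 and 2 of Lemma 3, Lemma 4 applies. By Lemma 5, $P(X)=\Lambda(\theta_X)$ is $\infty$-coherent. From (5), $\liminf\theta\le\Lambda(\theta)\le\limsup\theta$ for every $\theta$. In particular, adding a function that tends to 0 does not change $\Lambda$. Since $\arg$ is Lipschitz near 1,

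$$\varphi_X(t)-\varphi_Y(t)=o(t)\quad\text{implies}\quad P(X)=P(Y).\tag{6}$$

*Part 1.* By (3), $\theta_X$ has the same limit as $\beta_X$ when the latter has one. For integrable $X$, the limit is $\mathrm EX$. If $\mathrm EX=\infty$, then $P(X)\ge\mathrm E\min(X,m)\to\infty$ as $m\to\infty$. The case $\mathrm EX=-\infty$ is similar.

*Part 2.* By dominated convergence,

$$|\varphi_{X+Y}(t)-\varphi_X(t)\varphi_Y(t)|=\left|\mathrm E\left[(e^{itX}-\varphi_X(t))(e^{itY}-1)\right]\right|\le t\,\mathrm E\left[|e^{itX}-\varphi_X(t)|\,|Y|\right]=o(t).\tag{7}$$

By (6), we may therefore take $X$ and $Y$ to be independent.

*Part 3.* If $X\in\mathcal T_k$, then $H(x)=x^{1/k}\Pr(|X|>x)$ is bounded and tends to 0 at infinity. For each $b>1/k$,

$$\mathrm E|e^{itX}-1|^b\le\mathrm E\min(t|X|,2)^b=b\,t^{1/k}\int_0^2v^{b-1-1/k}H(v/t)\,dv=o(t^{1/k}).\tag{8}$$

Let $X_1,\dots,X_n\in\mathcal T_k$ be $k$-wise independent. In part 3 of Lemma 1, we may absorb the coefficients into the variables. Put $U_j=e^{itX_j}-1$, so that

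$$\varphi_{X_1+\cdots+X_n}(t)=\sum_{J\subseteq\{1,\dots,n\}}\mathrm E\prod_{j\in J}U_j.$$

The terms with $|J|\le k$ are the same as they would be under independence. For $|J|=k+1$, take $b=(k+1)/k$. Hölder's inequality, $k$-wise independence, and (8) give

$$\mathrm E\prod_{j\in J}|U_j|\le\prod_{\ell\in J}\Big(\mathrm E\prod_{j\in J\setminus\{\ell\}}|U_j|^b\Big)^{1/(k+1)}=\prod_{j\in J}\big(\mathrm E|U_j|^b\big)^{k/(k+1)}=o(t).$$

Since $|U_j|\le2$, the terms with larger $J$ are also $o(t)$. These bounds hold for independent copies of the $X_j$ as well. By (6), $\sum_jX_j$ has the same price as the sum of independent copies. That price is $\sum_jP(X_j)$ whenever this sum is well defined.

*Part 4.* For $X\in\mathcal T_2$, (8) with $b=1$ gives $|\varphi_X(t)-1|^2=o(t)$. Hence $\log\varphi_X=\varphi_X-1+o(t)$, so $\theta_X-\beta_X\to0$ and $P(X)=\Lambda(\beta_X)$. Now (4) follows, because $\beta_X$ is linear in the distribution of $X$ and $\mathcal A$ contains the positive multiples of the identity. ∎

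Averages of independent copies of $X$ converge in probability to a real number $m$ if and only if $\varphi_X'(0)=im$ (Feller, 1971, Section XVII.2a). So $P$ agrees with Kolmogorov's weak mean. If $f_X$ is integrable, integration by parts gives

$$\beta_X(t)=\int_0^\infty f_X(x)\cos(tx)\,dx,\tag{9}$$

so $P(X)=\int_0^\infty f_X$. These are the two extensions of the mean discussed by Fritz et al. (2026, Section 6.1), who note that neither domain contains the other. Theorem 1 extends both to every distribution.

The construction also compares variables that have the same infinite price.

**Corollary 1.** *There is a complete and transitive preference $\succeq$ on $\mathcal P$ with the following properties.*

1. *If $Y\le_{\rm st}X$ and the two distributions differ, then $X\succ Y$.*
2. *For $Z$ independent of $X$ and of $Y$, $X\succeq Y$ if and only if $X+Z\succeq Y+Z$.*
3. *For $a>0$, the relations $X\succeq Y$, $aX\succeq aY$, and $-Y\succeq-X$ are equivalent.*

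*Proof.* With $\Lambda$ as in Theorem 1, let $X\succeq Y$ mean $\Lambda(\theta_X-\theta_Y)\ge0$. Everything except part 1 follows from (2) and Lemma 4. For part 1, realize $Y\le X$, and let $V=\min(X-Y,1)$. The proof of Lemma 5 gives $\Lambda(\theta_X-\theta_{Y+V})\ge0$, and (7) gives $\theta_{Y+V}-\theta_Y\to\mathrm EV>0$. Hence $\Lambda(\theta_X-\theta_Y)>0$. ∎

## 5. Relationship Between Dependence and Tails

In this section, we show that part 3 of Theorem 1 fails for every price list if $o(x^{-1/k})$ is replaced by $O(x^{-1/k})$. For $k=1$, this follows from Chen and Shepp (1983), who found two symmetric Cauchy variables whose sum is symmetric about a nonzero number. Simons (1977) and Whitmeyer (2026) study the related question of which marginals determine the ordinary expectation of a sum. Whitmeyer's examples have matching $k$-dimensional marginals and constant sums. We need $k$-dimensional marginals that are products, together with the critical rate of decay.

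The following lemma changes the characteristic function of a sum near 0 without changing any proper marginal. It uses a standard Littlewood–Paley decomposition. Below, $C$ is a constant that may change from line to line.

**Lemma 6.** *Let $n\ge1$ and $0<\alpha\le1$. Let $u:[-2,2]\to\mathbb C$ be smooth away from 0, with $u(0)=0$, $u(-t)=\overline{u(t)}$, and*

$$|u^{(m)}(t)|\le M|t|^{\alpha-m}\qquad(t\ne0,\ 0\le m\le n+2).$$

*Then there is a real function $h$ on $\mathbb R^n$ such that*

1. *$|h(x)|\le CM(1+|x|)^{-n-\alpha}$, where $C$ depends only on $n$ and $\alpha$;*
2. *$\hat h(t_1,\dots,t_n)=0$ whenever some $t_j=0$;*
3. *$\hat h(t,\dots,t)=u(t)$ for $|t|\le1$.*

*If $u$ is real, then $h$ is even.*

*Proof.* Choose a smooth, even, nonnegative $\chi$, supported in $1<|t|<2$, with $\int_0^\infty\chi(r)^n\,dr/r=1$. For $r\ge1$, let $h_r$ be the function with Fourier transform $u(t_1)\prod_j\chi(rt_j)$. It is real, and it is even if $u$ is real.

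The functions $v\mapsto u(v_1/r)\prod_j\chi(v_j)$ are supported in a fixed compact set. Their derivatives of order at most $n+2$ are bounded by $CMr^{-\alpha}$. Fourier inversion and integration by parts give

$$|h_r(x)|\le CMr^{-n-\alpha}(1+|x|/r)^{-n-2}\le CM\,r\,(r+|x|)^{-n-\alpha-1}.$$

Hence $h=\int_1^\infty h_r\,dr/r$ satisfies part 1. By Fubini's theorem,

$$\hat h(t_1,\dots,t_n)=u(t_1)\int_1^\infty\prod_j\chi(rt_j)\,\frac{dr}r,$$

which gives parts 2 and 3. ∎

Let $g_r$ be the normal density with mean 0 and standard deviation $r$. Write $\asymp$ when the ratio of two functions lies between positive constants. For $b>0$, a change of variable shows that

$$\int_1^\infty r^{-1-b}e^{-y^2/2r^2}\,dr\asymp(1+|y|)^{-b}.\tag{10}$$

Thus the probability density

$$d_k=\frac1k\int_1^\infty g_r\,r^{-1-1/k}\,dr$$

satisfies $d_k(x)\asymp(1+|x|)^{-1-1/k}$. Also, if $a(t)=\int e^{-vt^2}d\omega(v)$ for a finite signed measure $\omega$ on $(0,\infty)$, then

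$$|a^{(m)}(t)|\le C_m|t|^{-m}\qquad(t\neq0,\ m\ge0).\tag{11}$$

Indeed, by scaling, this bound holds for $e^{-vt^2}$ uniformly in $v$.

**Theorem 2.** *For every positive integer $k$, there are $k+1$ symmetric, identically distributed, $k$-wise independent variables in $\mathcal T_k^*$ whose sum is symmetric about 1. Hence there is no $k$-coherent price list on $\mathcal T_k^*$. There is a $k$-coherent price list on $\mathcal L^p$ if and only if $p\ge1/k$.*

*Proof.* Let $n=k+1$. The product of $n$ copies of $d_k$ has too little mass where all coordinates are large to absorb the perturbation in Lemma 6. The first step moves mass to that region. For $\epsilon>0$, let

$$q(x)=\prod_{j=1}^nd_k(x_j)+\epsilon\int_1^\infty\prod_{j=1}^n[g_r(x_j)-g_1(x_j)]\,\frac{dr}{r^2}.$$

Expand the second product according to the set $J$ of coordinates in which $g_r$ is chosen. By (10), the absolute value of the integral for $J$ is comparable to

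$$(1+|x_J|)^{-1-|J|}\prod_{j\notin J}g_1(x_j),$$

where $x_J=(x_j)_{j\in J}$. If $|J|\le k$, this is at most $C\prod_jd_k(x_j)$, because $|J|(1+1/k)\le|J|+1$ and $g_1\le Cd_k$. The remaining term, with $|J|=n$, is positive. So we can fix a small $\epsilon$ for which

$$q(x)\ge c(1+|x|)^{-n-1}\quad\text{for some }c>0.\tag{12}$$

Integrating out any one coordinate removes the second term of $q$. Thus $q$ is the density of $k$-wise independent variables, each with density $d_k$.

The second step shifts the center of the sum. Under $q$, the sum has the real characteristic function

$$a(t)=\hat d_k(t)^n+\epsilon\int_1^\infty\big(e^{-r^2t^2/2}-e^{-t^2/2}\big)^n\,\frac{dr}{r^2},$$

to which (11) applies. For $0<\delta\le1$, the function $u(t)=(e^{i\delta t}-1)a(t)$ therefore satisfies the conditions of Lemma 6 with $\alpha=1$ and $M=C\delta$. Let $h$ be the resulting function. By (12), $q+h\ge0$ for small $\delta$. By part 2 of Lemma 6, $q+h$ is then a probability density with the same $k$-dimensional marginals as $q$. Under $q+h$, the characteristic function of the sum is $e^{i\delta t}a(t)$ for $|t|\le1$.

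Finally, add to each coordinate a new independent variable with characteristic function $(1-|t|)_+$. The coordinates remain symmetric, identically distributed, $k$-wise independent, and in $\mathcal T_k^*$. Their sum now has characteristic function $e^{i\delta t}a(t)(1-|t|)_+^n$ for all $t$, so it is symmetric about $\delta$. Divide all coordinates by $\delta$.

A $k$-coherent price list would give the sum price 1 by symmetry and price 0 by linearity. The last assertion follows from (1) and Theorem 1. ∎

## 6. Relationship Between Mixtures and Tails

Goodsell (2025) constructs complete preferences over unbounded lotteries that respect mixtures and affine changes of the payoffs. The next result shows that these two requirements, imposed on prices, conflict with additivity over independent sums once tails of order $x^{-1/2}$ are admitted.

**Theorem 3.** *No $\infty$-coherent price list on $\mathcal T_2^*$ satisfies (4), even if (4) is required only for $\lambda=1/2$. There is an $\infty$-coherent price list on $\mathcal L^p$ that is linear under mixtures if and only if $p\ge1/2$.*

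*Proof.* Let $P$ be $\infty$-coherent on $\mathcal T_2^*$. If $\theta_W$ is a constant $c$, then adding an independent variable with characteristic function $(1-|t|/\tau)_+$, for small $\tau$, makes $W$ symmetric about $c$. Hence, for $W\in\mathcal T_2^*$,

$$\theta_W=c\quad\text{implies}\quad P(W)=c.\tag{13}$$

For $t>0$ and a small $\eta>0$, let $w(t)=\cos(\pi\log_4t)$ and $y(t)=\eta\sqrt t\,w(t)$. Then

$$w(4t)=-w(t),\qquad w(t)^2+w(2t)^2=1.\tag{14}$$

Let $G$ be analytic near 0 with $G(0)=1$. Put $u(t)=\hat d_2(t)[G(y(t))-1]$ for $0<t\le2$, and extend $u$ by $u(0)=0$ and $u(-t)=\overline{u(t)}$. By (11) and the chain rule, Lemma 6 applies with $n=1$, $\alpha=1/2$, and $M=C\eta$. For small $\eta$, $d_2+h$ is therefore a probability density in $\mathcal T_2^*$. Its characteristic function is $\hat d_2(t)G(y(t))$ on $(0,1]$. It is symmetric if $G$ is real on the real axis.

Use this construction, with one value of $\eta$, to obtain $X$ from $G_1$ and a symmetric $S$ from $G_2$, where

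$$G_1(z)=e^{iz},\qquad G_2(z)=\sin z\,\cot\gamma(z)-\cos z,\qquad\gamma(z)=\frac{z+z^2}2.$$

The singularity of $G_2$ at 0 is removable, with value 1. Let $Y$ be the equal mixture of $X$ and $S$. We have $\hat d_2>0$ and

$$\frac{G_1(z)+G_2(z)}2=\frac{\sin z}{2\sin\gamma(z)}\,e^{i\gamma(z)}.$$

It follows that

$$\theta_X(t)=\eta t^{-1/2}w(t),\qquad\theta_Y=\tfrac12\theta_X+\tfrac12\eta^2w^2.$$

By (14), $(2+D_4)\theta_X=0$. This is the function $\theta$ of $X_1+X_2+4X_3$, for independent copies of $X$. By (13), $6P(X)=0$. Also $P(S)=0$.

Again by (14), $(2+D_2)w^2=2$. Consequently,

$$(2+D_4)(2+D_2)\theta_Y=6\eta^2.$$

The left side is the function $\theta$ of a combination of nine independent copies of $Y$, with coefficients $1,1,1,1,2,2,4,4,8$. By (13), $24P(Y)=6\eta^2$. So $Y$ has positive price, although it is an equal mixture of two distributions of price 0. The last assertion follows from (1) and Theorem 1. ∎

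Changes of scale are essential to Theorem 3. Without them, no tail condition is needed.

**Proposition 1.** *There is a price list $P'$ on $\mathcal P$ that satisfies parts 1 and 2 of Lemma 1, is linear under mixtures, has $P'(-X)=-P'(X)$, and has $P'(X+Y)=P'(X)+P'(Y)$ for independent $X,Y$ whenever the right side is well defined.*

*Proof.* Let $\mathcal W$ be $\mathcal V$ modulo the functions that tend to 0. Let $\mathcal A$ consist of multiplication by $\lambda s$, for $\lambda>0$ and $s\in\mathcal S$. Such an operator sends 1 to $\lambda$ in $\mathcal W$. By Lemma 3, Lemma 4 applies to the image of (5).

Put $P'(X)=\Lambda(\beta_X)$. The claims about constants, mixtures, and signs are immediate. Additivity follows from $\beta_{X+Y}=\beta_X\operatorname{Re}\varphi_Y+\beta_Y\operatorname{Re}\varphi_X$. If $X\le_{\rm st}Y$, the equal mixture $W$ of $Y$ and $-X$ is favorable. Then $\beta_Y-\beta_X=2\beta_W\in\mathcal C$, and $P'(X)\le P'(Y)$ as in Lemma 5. ∎

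## 7. The Fundamental Theorem for Price Lists

The Fundamental Theorem of Prevision says that previsions extend whenever they avoid sure loss. For price lists, the corresponding obstruction is a portfolio that, even with a positive bonus, is stochastically dominated by its own negative after symmetric noise is added.

**Theorem 4.** *Let $\mathcal G\subseteq\mathcal P$. There is an $\infty$-coherent price list on $\mathcal P$ that is nonnegative on $\mathcal G$ if and only if no variable of the form*

$$S-\epsilon-\sum_{j=1}^na_jX_j\tag{15}$$

*is favorable. Here $n\ge0$, $\epsilon>0$, each $a_j>0$, each $X_j\in\mathcal G$, $S$ is symmetric, and $S,X_1,\dots,X_n$ are independent.*

*Proof.* For the "only if" direction, such a list gives (15) a price of at most $-\epsilon$, so (15) is not favorable.

For the "if" direction, let $\mathcal A$ consist of the nonempty finite sums of operators $D_a$. Let $\mathcal K_0$ consist of all $\theta+\theta_Z$, where $\theta\in\mathcal C$ and $Z=\sum_ja_jX_j$ is as in (15). By (2) and Lemma 3, this set contains $\mathcal C$ and is closed under addition and under $\mathcal A$. If $\theta+\theta_Z=-\epsilon<0$, then $\theta_{-\epsilon-Z}\in\mathcal C$. Part 3 of Lemma 3 would then give a favorable variable of the form (15). So $\mathcal K_0$ contains no negative constant, and Lemmas 4 and 5 complete the proof. ∎

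Theorem 4 characterizes the partial price lists that extend to $\infty$-coherent lists on $\mathcal P$. To prescribe a finite price $c$ for $X$, put $X-c$ and $c-X$ in $\mathcal G$. To prescribe $\infty$, put $X-c$ in $\mathcal G$ for every real $c$. To prescribe $-\infty$, do the same with $c-X$.

Some prices leave no choice.

**Lemma 7.** *If $f_X$ is integrable, then every $\infty$-coherent price list on $\mathcal P$ has $P(X)=\int_0^\infty f_X$.*

*Proof.* Let $\sigma$ be the integral, and let $c<\sigma$. By (3) and (9),

$$s_1\theta_{X-c}=s_2\beta_X-cs_1=(\sigma-c)(1+\hat\rho),$$

where $\rho$ is a symmetric finite signed measure of mass 0. By Lemma 2 with $F(x,y)=1+x$, the function $1+\hat\rho$ is a ratio of members of $\mathcal S$ near 0. By Lemma 3, $\theta_{X-c}\in\mathcal C$, and $X-c+S$ is favorable for some independent symmetric $S$. Hence $P(X)\ge c$. Let $c\uparrow\sigma$, and repeat the argument for $-X$. ∎

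**Example 2.** The Pasadena game $X$ of Nover and Hájek (2004) pays $(-1)^{n-1}x_n$, where $x_n=2^n/n$, with probability $2^{-n}$ for $n\ge1$. Easwaran (2008) valued it at $\log2$ by the weak law of large numbers. Goodsell (2025) treats such games by using their self-similarity under mixtures. We show that every $\infty$-coherent price list on $\mathcal P$ has $P(X)=\log2$, with no assumption about limits or mixtures.

Let $W=X_1+X_2+2X_3$ for independent copies of $X$. Extend the functions $f$ evenly to $\mathbb R$, and let $I(b)$ be the indicator of $(-b,b)$. Taking odd parts of distributions gives, almost everywhere,

$$f_W=2f_X*\nu+f_{2X}*\nu',\qquad f_X=\sum_{n\ge1}(-1)^{n-1}2^{-n}I(x_n),$$

where $\hat\nu=\operatorname{Re}\varphi_X\operatorname{Re}\varphi_{2X}$ and $\hat\nu'=\operatorname{Re}(\varphi_X^2)$. Both $\nu$ and $\nu'$ are symmetric and in $\mathcal T_1^*$. Hence

$$\|I(b)*\nu-I(b)\|_1\le2\int\min(|y|,2b)\,d\nu(y)=O(\log b),$$

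and likewise for $\nu'$. Summing over $n$ shows that $f_W$ differs from $2f_X+f_{2X}$ by an even integrable function with integral 0. Moreover,

$$2f_X+f_{2X}=I(2)+\sum_{n\ge2}(-1)^{n-1}2^{1-n}\,[I(x_n)-I(2x_{n-1})].$$

This series converges absolutely in $L^1$. Its integral over $(0,\infty)$ is

$$2+2\sum_{n\ge2}\frac{(-1)^n}{n(n-1)}=4\log2.$$

By Lemma 7, $4P(X)=P(W)=4\log2$.

The last example explains why the proof of Theorem 1 is not constructive.

**Example 3.** For $e\in\{-1,1\}^{\mathbb N}$, let $X_e$ pay $e_n2^n$ with probability $2^{-n}$ for $n\ge1$. For every $\infty$-coherent price list on $\mathcal P$, the function $e\mapsto P(X_e)$ is nonmeasurable for the fair coin measure.

To see this, let $e'$ be obtained from $e$ by changing $e_n$ from 1 to $-1$. Let $W=X_e-X_{e'}$, with independent terms. Its distribution differs from a symmetric one by a signed measure of mass 0 whose upper tail function is, almost everywhere, $g(x)=2^{-n}\Pr(|x+X_{e'}|<2^n)$. So $f_W(x)=g(x)+g(-x)$ almost everywhere, and Lemma 7 gives $P(W)=2$. It follows that $P(X_e)=P(X_{e'})+2$, whether these prices are finite or infinite.

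Suppose that the function were measurable. The events $\{P(X_e)=\infty\}$ and $\{P(X_e)=-\infty\}$ would be disjoint tail events of equal probability, and hence null. But a finite measurable function cannot change by 2 whenever one coordinate is flipped, because it is a limit in probability of functions of finitely many coordinates.

## 8. Discussion

We have shown that infinite previsions allow every distribution to have an expectation that is monotone and is linear on independent variables, whenever the arithmetic is well defined. The expectation can be taken to be a generalized limit of $\arg\varphi_X(t)/t$ at the origin. The same expectation is linear on $k$-wise independent variables with tails $o(x^{-1/k})$, and it is linear under finite mixtures of distributions with tails $o(x^{-1/2})$. In neither statement can $o$ be replaced by $O$, for this expectation or any other. We have also characterized the partial assignments that extend to all distributions.

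The underlying probabilities have been countably additive throughout, and all sums and mixtures have been finite. The proofs rely on continuity of characteristic functions at the origin. They do not cover merely finitely additive distributions, for which that continuity can fail.
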